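# Sharp Statistical Rates for Consistency Diffusion Models without Regularity of the Probability Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models replace the many denoising steps of a diffusion model by one evaluation of a learned map. Dou, Chen, Wang and Yang cast their training as the minimization of a Wasserstein loss over $R$-Lipschitz maps, and derived rates by assuming that the backward ODE solver is itself $R$-Lipschitz. We analyze the same two estimators without this assumption. Under their conditions on the data, in dimension $d\ge3$, we improve the distillation rate from $\widetilde O(n^{-1/(2(d+5))})$ to the minimax rate $n^{-3/(d+4)}$. More generally, distillation attains $n^{-(\alpha+1)/(2\alpha+d)}$, with no logarithmic factor, for sub-Gaussian $\alpha$-smooth densities, which may vanish or have disconnected support. Isolation attains $n^{-1/d}+1/R$ on every time grid under a third moment condition alone. For bounded data we also determine the dependence on the dimension and the grid: the Lipschitz constraint costs $\sqrt d/R$ on coarse grids and $d/R$ on fine grids.

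## 1 Introduction

Diffusion models generate data by reversing a noising process [HJA20, SSK+21]. Every reverse step calls a large score network, so sampling is expensive. Consistency models [SDCS23] instead learn a map from noise to data. They are trained either by distillation from a score estimator, called the teacher, or in isolation from the data alone.

Dou, Chen, Wang and Yang [DCWY24] gave the first statistical analysis of both methods. Their estimator minimizes a sum of Wasserstein distances between adjacent noise levels, over maps with Lipschitz constant $R$. Treating $R$ as a constant, they state the rate $\widetilde O(n^{-1/(2(d+5))})$ for distillation and $n^{-1/d}$ for isolation.

Both results assume that the backward ODE solver is $R$-Lipschitz, and $R$ multiplies the statistical error. This is a strong restriction. Their a priori bound on $R$ is exponential in the time horizon. Moreover, if the data form two separated clusters, every $R$-Lipschitz generator has error at least of order $1/R$, so $R$ cannot stay bounded. We therefore ask:

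> *Which rates do consistency models attain when the probability flow is irregular, and how large must their Lipschitz constant be?*

We answer this for the objectives of [DCWY24], which we leave unchanged.

- **Distillation is minimax optimal.** With a suitable teacher, the error is $n^{-(\alpha+1)/(2\alpha+d)}+1/R$ for sub-Gaussian $\alpha$-smooth densities. We also give a bound for an arbitrary teacher in terms of its $L^1$ score error, with no smoothness of the teacher or the data (Theorem 4.1).
- **Isolation needs only a moment.** On any time grid, its error exceeds that of the empirical distribution by $O(1/R)$, with explicit dependence on $d$ (Theorem 4.2).
- **The rates are sharp.** We prove matching lower bounds in $n$ and $R$. For isolation on bounded data they also match in $d$, and show that refining the grid can increase the error by a factor of order $\sqrt d$ (Theorem 4.3).

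### 1.1 Related Work

**Statistical theory of one-step models.** The closest work is [DCWY24]. The guarantees in [LCF23, LHW24] are conditional on training errors and regularity. Finite-sample rates for other one-step methods appear in [DDJ+24, Yak26] for Gaussian-smoothed targets. For MeanFlow, [WWZ26] prove the $W_2$ rate $(\log n)^{-1/2}$ for arbitrary bounded data, and $\widetilde O(n^{-1/(d+3)})$ when the velocity field is regular. These three papers use pointwise losses, which are closer to practice than the loss studied here. They do not establish minimax rates.

**Statistical theory of diffusion models.** The rate $n^{-(\alpha+1)/(2\alpha+d)}$ is the known $W_1$ minimax rate for smooth densities [NB22]. Many-step diffusion samplers nearly attain it under further conditions on the density [OAS23, SAL25], and [CL25] treat the probability flow ODE in total variation. As in [OAS23], our teacher uses different estimators on different time intervals. Our analysis of the Euler scheme follows the density-ratio approach of [LWCC24].

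**Lipschitz generators.** Gaussian isoperimetry limits how well Lipschitz generators fit separated modes [TIDM20, SDDD22, ITMP23], and Lemma C.1 is a Wasserstein version of that argument. Errors of order $1/R$ for a one-dimensional latent variable are computed in [STC+24]. Lemma 5.1 is a known heat flow estimate [KM12, MS23]. Moreau–Yosida regularization of Brenier potentials is used for stability questions in [DM21, WW26]. The latter combines its Hamilton–Jacobi equation with integration by parts, as does Lemma 5.2. The consistency loss requires more than one good generator: it needs a map at every noise level, with total discrepancy bounded independently of the number of levels. Lemma 5.3 provides such a family.

**Notation.** The data $x^1,\dots,x^n$ are i.i.d. from $p$ on $\mathbb R^d$, with empirical distribution $\hat p$. We write $\gamma=\mathcal N(0,I_d)$, $Z\sim\gamma$, $F_\sharp\mu$ for a pushforward, and $\mathcal M(\mu)=(\int|x|^3d\mu)^{1/3}$. A law and its density share a symbol. For a signed measure $\eta$, let
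$$\|\eta\|_{\rm KR}=\sup\Big\{\int\psi\,d\eta:\ \mathrm{Lip}(\psi)\le1,\ \psi(0)=0\Big\},\qquad \|\eta\|_{(1)}=\int(1+|x|)\,d|\eta|.$$
Thus $W_1(\mu,\nu)=\|\mu-\nu\|_{\rm KR}\le\|\mu-\nu\|_{(1)}$. The constants $c,C>0$ are universal and may change between lines. The symbol $\lesssim$ hides constants depending only on $d$ and on the parameters $B,\alpha,L$ of Section 4.

## 2 Preliminaries on Diffusion Models

We use the variance preserving process $dX_t=-X_t\,dt+\sqrt2\,dW_t$. Put $m(t)=e^{-t}$ and $\sigma(t)=\sqrt{1-e^{-2t}}$. For $X\sim\mu$ independent of $Z$, let $\mu_t$ be the law of $X_t=m(t)X+\sigma(t)Z$, and let $\mu_\infty=\gamma$. The natural couplings give
$$W_2(\mu_t,\mu)\le(\mathcal M(\mu)+\sqrt d)\,\sigma(t),\qquad W_1(\mu_t,\gamma)\le(\mathcal M(\mu)+\sqrt d)\,e^{-t},\qquad W_1(\mu_t,\nu_t)\le W_1(\mu,\nu).\tag{1}$$

By Tweedie's formula, $\nabla\log\mu_t(x)=-\mathbb E[Z\mid X_t=x]/\sigma$. The marginals $\mu_t$ are transported by the probability flow ODE $\dot x=v_t(x)$, where
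$$v_t(x)=-x-\nabla\log\mu_t(x)=\mathbb E[-mX+\dot\sigma Z\mid X_t=x]=\frac{m^2}{\sigma^2}x-\frac m{\sigma^2}\mathbb E[X\mid X_t=x].\tag{2}$$
Here $\dot\sigma=m^2/\sigma$. Differentiating in $x$ gives
$$\nabla v_t(x)=\frac{\dot\sigma}{\sigma}I-\frac{m^2}{\sigma^4}\mathrm{Cov}(X\mid X_t=x).\tag{3}$$

Other noise schedules $\beta(t)$ are time changes of this one. Our isolation theorem allows every grid, so it covers every schedule. Our distillation theorem covers every constant schedule after rescaling time.

## 3 Consistency Training as Discrepancy Minimization

We recall the estimators of [DCWY24]. Fix a grid $0<\varepsilon=\tau_0<\dots<\tau_{N'}=T$ and write $\sigma_k=\sigma(\tau_k)$. Only grid times enter the loss. So we let $\mathrm{Lip}(R)$ be the set of tuples $f=(f_0,\dots,f_{N'})$ of $R$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$ with $f_0=\mathrm{id}$. Both methods minimize over $\mathrm{Lip}(R)$ a loss of the form
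$$\mathcal L(f)=\sum_{k=1}^{N'}W_1\big((f_k)_\sharp\hat p_{\tau_k},\ (f_{k-1})_\sharp Y_{k-1}\big).\tag{4}$$

**Distillation method.** The grid is uniform, and each block $[\tau_{k-1},\tau_k]$ is divided into $M$ steps of length $\Delta t=(T-\varepsilon)/(N'M)$. Given a score estimator $s$, the Euler step from time $t$ to $t-\Delta t$ is
$$x\mapsto x+\Delta t\,(x+s(x,t)).$$
The law $Y_{k-1}$ is the image of $\hat p_{\tau_k}$ under the $M$ steps of block $k$.

**Isolation method.** The grid is arbitrary and $Y_k=\hat p_{\tau_k}$.

Minimizers exist by the Arzelà–Ascoli theorem. Throughout, $\hat f$ is any minimizer, and
$$\hat\nu=(\hat f_{N'})_\sharp\gamma$$
is the law that it generates in one step.

## 4 Sharp Statistical Rates of Consistency Models

### Consistency Distillation

**Assumption 4.1 (Gaussian tail).** $\int e^{|x|^2/B^2}dp\le2$.

**Assumption 4.2 (Smoothness in $L^1$).** Let $\alpha>0$ and $l=\lceil\alpha\rceil-1$. The density $p$ belongs to $W^{l,1}(\mathbb R^d)$, and $\|\nabla^lp(\cdot+y)-\nabla^lp\|_{L^1}\le L|y|^{\alpha-l}$ for all $y$.

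Assumption 4.2 holds for every compactly supported $\alpha$-Hölder density on $\mathbb R^d$. It imposes no lower bound on $p$.

It also holds with $\alpha=2$ under the conditions of [DCWY24], namely a $C^2$ density with a Gaussian tail and an $L_0$-Lipschitz score. Indeed, $\int p|\nabla\log p|^2=-\int p\,\Delta\log p\le dL_0$, and hence $\int\|\nabla^2p\|_{\rm op}\le(d+1)L_0$.

**Theorem 4.1 (Main Theorem 1: Distillation).** *Let $d,n\ge3$, $R\ge4$, $\varepsilon\le1\le T$ and $\Delta t\le\varepsilon/2$. Suppose Assumption 4.1 holds, and set*
$$\mathrm{Rem}=\sqrt\varepsilon+Re^{-T}+R\Big(\frac{T\log n}{\varepsilon}\Big)^{C}\Delta t.$$

*(i) Suppose Assumption 4.2 holds and $\sigma_1\ge n^{-1/(2\alpha+d)}\log^2n$. There is a score estimator, computed from the sample, for which*
$$\mathbb E\,W_1(\hat\nu,p)\lesssim n^{-\frac{\alpha+1}{2\alpha+d}}+\frac1R+\mathrm{Rem}.$$

*(ii) Let $M=1$, and let $s$ be any fixed measurable function with*
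$$\varepsilon_{\rm score}:=\sum_{k=1}^{N'}\Delta t\,\|s(\cdot,\tau_k)-\nabla\log p_{\tau_k}\|_{L^1(p_{\tau_k})}<\infty.$$
*Then*
$$\mathbb E\,W_1(\hat\nu,p)\lesssim R\big(\varepsilon_{\rm score}+n^{-1/d}+Tn^{-1/2}\big)+\frac1R+\mathrm{Rem}.$$

The three terms of $\mathrm{Rem}$ come from early stopping, Gaussian initialization and discretization. They can be made arbitrarily small without more data. The term $1/R$ is the cost of the Lipschitz constraint.

**Remark 4.1.** Let $r=n^{-(\alpha+1)/(2\alpha+d)}$. Take $R=4/r$, $\varepsilon=r^2$, $T=\log n$, $N'=\lceil\log n\rceil$, and $M$ a sufficiently large polynomial in $(\log n)/r$. For large $n$, part (i) gives $\mathbb EW_1(\hat\nu,p)\lesssim r$. Under the data assumptions of [DCWY24, Theorem 4.1], this reads
$$\mathbb E\,W_1(\hat\nu,p)\lesssim n^{-3/(d+4)}.$$
The exponent is more than six times theirs, and their assumption on the solver is not used. Their choice of grid also satisfies our condition on $\sigma_1$.

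**Remark 4.2.** Part (ii) concerns one solver step per block, as in [SDCS23]. The bound of [DCWY24] does not cover this regime usefully, since it has terms proportional to $T/\sqrt M$ and $N'n^{-1/d}$. Optimizing $R$ in part (ii) gives the square root of $\varepsilon_{\rm score}+n^{-1/d}+Tn^{-1/2}$, even for a discontinuous teacher and singular data. We do not claim that part (ii) is optimal.

### Consistency Isolation

**Theorem 4.2 (Main Theorem 2: Isolation).** *Let $d\ge1$, $R\ge4$ and $\mathcal M=\mathcal M(p)<\infty$. On every grid,*
$$\mathbb E\,W_1(\hat\nu,p)\le\mathbb E\,W_1(\hat p,p)+\frac{C\sqrt d\,\mathcal M}{R}\min\Big\{\frac{\mathcal M}{\sigma_1},\ \mathcal M+\sqrt d\Big\}+(\mathcal M+\sqrt d)\big(3\sqrt\varepsilon+Re^{-T}\big).$$

**Remark 4.3.** For $d\ge3$, we have $\mathbb EW_1(\hat p,p)\lesssim\mathcal Mn^{-1/d}$ by [FG15, Theorem 1]. On the unit ball, the chaining bound of [BL14, Theorem 1.1] gives
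$$\mathbb EW_1(\hat p,p)\le C\inf_{u>0}\Big\{u+n^{-1/2}\int_u^\infty(3/y)^{d/2}dy\Big\}\le Cn^{-1/d}.$$
So for $p$ on the unit ball, with $\varepsilon$ small and $T$ large,
$$\mathbb E\,W_1(\hat\nu,p)\le C\Big(n^{-1/d}+\frac{\sqrt d}{R\,\max\{\sigma_1,d^{-1/2}\}}\Big).\tag{5}$$

**Remark 4.4.** The isolation bound of [DCWY24] contains the term $Rn^{-1/d}$. For two separated clusters the true error is at least $c/R$, by Lemma C.1. On such data, no valid bound containing $Rn^{-1/d}$ can be of smaller order than $n^{-1/(2d)}$. In contrast, (5) is of order $n^{-1/d}$ for every $R\ge4dn^{1/d}$.

### Lower Bounds

Call an estimator *$R$-Lipschitz* if it always outputs the image of $\gamma$ under an $R$-Lipschitz map. Risk means expected $W_1$ error.

**Theorem 4.3 (Main Theorem 3: Sharpness).** *Let $d\ge3$ and $R\ge1$.*

*(i) Let $B$ and $L$ be large enough in terms of $d,\alpha$. Under Assumptions 4.1 and 4.2, every estimator has worst-case risk $\gtrsim n^{-(\alpha+1)/(2\alpha+d)}$. For $\alpha=2$ this holds even over smooth densities whose scores are $3$-Lipschitz at all times. Under Assumptions 4.1 and 4.2, every $R$-Lipschitz estimator also has worst-case risk $\gtrsim1/R$.*

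*(ii) Over distributions on the unit ball, every $R$-Lipschitz estimator has worst-case risk at least $c\min\{1,\ n^{-1/d}+\sqrt d/R\}$.*

*(iii) For every sufficiently large $d$, some $p$ on the unit ball has the following property. Suppose $n\ge e^{d/10}$, $T\ge d$ and $N'R^2\le e^{d/400}$, and let $k\ge1$ satisfy $\sigma_k\ge5/\sqrt d$. Then, with probability at least $1/2$, every minimizer of the isolation loss satisfies*
$$W_1(\hat\nu,p)\ge c\min\Big\{1,\frac{\sqrt d}{R\sigma_k}\Big\}.$$

**Remark 4.5.** Parts (i) and (ii) follow from standard arguments. By part (ii), if $\sigma_1\ge1/2$ and $R\ge4\sqrt d$, then (5) is minimax among $R$-Lipschitz estimators up to a universal constant. Part (iii) is specific to consistency training. In its parameter range, one grid point with $\sigma_k\in[5/\sqrt d,10/\sqrt d]$ raises the cost of the constraint from $\sqrt d/R$ to $\min\{1,d/R\}$, in agreement with (5).

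## 5 Proof Outline for Distillation and Isolation

### 5.1 Technical Overview

To use the optimality of $\hat f$, we need an element of $\mathrm{Lip}(R)$ with small loss. In [DCWY24] this element is the backward ODE solver, which is why the solver must be Lipschitz. But (4) compares only laws, so the comparator need not follow backward trajectories.

Our comparator first runs the flow *forward* to the next dyadic noise level. By (3), this map is $2$-Lipschitz whatever the data are. It then jumps to the target by a regularized optimal transport map. All grid points in one dyadic window produce exactly the same law, so loss is incurred only between windows. These losses form a geometric series.

For distillation it remains to control the teacher. Its error on the first block is not multiplied by $R$, because $f_0=\mathrm{id}$. We therefore place all the statistical smoothing in that block.

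### 5.2 Construction of a Lipschitz Comparator

In this subsection $\mu$ has compact support and $\mathcal M(\nu)<\infty$. The three lemmas are proved in Appendix A.

**Lemma 5.1.** *For $0<a\le b\le\infty$, there is a $\sigma(b)/\sigma(a)$-Lipschitz map $S_{a,b}$ with $(S_{a,b})_\sharp\mu_a=\mu_b$.*

**Lemma 5.2.** *Let $\rho=\mu_t$ with $t\in(0,\infty]$, and let $\nabla\phi$ be the Brenier map from $\rho$ to $\nu$. Let $\kappa\in\{0,1\}$ and $D(x)=|\nabla\phi(x)-\kappa x|$. For every $\ell>0$ with $\ell\ge2\kappa$, there is an $\ell$-Lipschitz map $F$ with*
$$W_1(F_\sharp\rho,\nu)\le\frac2\ell\int\big(D^2|\nabla\log\rho|+2\kappa dD\big)\,d\rho.$$

**Lemma 5.3.** *Let $R\ge4$, $\mathcal M=\max\{\mathcal M(\mu),\mathcal M(\nu)\}$ and $w=W_2(\mu,\nu)$. On every grid there is $g\in\mathrm{Lip}(R)$ such that the laws $\nu_k=(g_k)_\sharp\mu_{\tau_k}$ satisfy*
$$W_1(\nu,\nu_1)+\sum_{k=2}^{N'}W_1(\nu_k,\nu_{k-1})\le A(\mu,\nu):=\frac{C\sqrt d}R\min\Big\{\frac{\mathcal M^2}{\sigma_1},\ \mathcal M(\mathcal M+\sqrt d)+\frac{\mathcal M^{1/2}w^{3/2}}{\sigma_1}\Big\}.$$

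### 5.3 Decomposition of the Estimation Error

**Lemma 5.4.** *Let $\Gamma=\sum_{k=1}^{N'-1}W_1(Y_k,\hat p_{\tau_k})$ and $R\ge4$. For both methods, and every $\nu$ with $\mathcal M(\nu)<\infty$,*
$$W_1(\hat\nu,p)\le W_1(\nu,p)+2W_1(Y_0,\nu)+A(\hat p,\nu)+2R\Gamma+RW_1(\hat p_T,\gamma).$$

*Proof.* Define
$$\mathrm{Len}(f)=W_1\big(Y_0,(f_1)_\sharp\hat p_{\tau_1}\big)+\sum_{k\ge2}W_1\big((f_k)_\sharp\hat p_{\tau_k},(f_{k-1})_\sharp\hat p_{\tau_{k-1}}\big).$$
On $\mathrm{Lip}(R)$ we have $|\mathcal L-\mathrm{Len}|\le R\Gamma$. Take $g$ from Lemma 5.3 with $\mu=\hat p$. The triangle inequality and $\mathcal L(\hat f)\le\mathcal L(g)$ give
$$W_1\big((\hat f_{N'})_\sharp\hat p_T,Y_0\big)\le\mathrm{Len}(\hat f)\le\mathrm{Len}(g)+2R\Gamma\le W_1(Y_0,\nu)+A(\hat p,\nu)+2R\Gamma.$$
Finally, $\hat\nu$ is within $RW_1(\hat p_T,\gamma)$ of $(\hat f_{N'})_\sharp\hat p_T$, and $W_1(Y_0,p)\le W_1(Y_0,\nu)+W_1(\nu,p)$. ∎

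If $\hat f$ minimizes the loss only up to an error $\delta$, the same proof adds $\delta$ to the bound.

### 5.4 Error of the Teacher

We now work under the standing hypotheses of Theorem 4.1. Put
$$\Lambda=\max\{\log n,\ \max_j|x^j|\},\qquad K=2\Lambda T/\varepsilon.$$
Assumption 4.1 and a union bound give
$$\mathbb E(\Lambda-\log n)\lesssim1/n,\qquad\mathbb EK^C\lesssim(T\log n/\varepsilon)^C.\tag{6}$$
The next three lemmas are proved in Appendix B.

**Lemma 5.5.** *Let $\mu$ be supported in the ball of radius $\Lambda$. Let $q$ be the image of $\mu_t$ under $i$ Euler steps with the exact score of $\mu$, where $\varepsilon\le t-i\Delta t\le t\le T$. Then $\|q-\mu_{t-i\Delta t}\|_{(1)}\lesssim K^C\,i\,\Delta t^2$.*

**Lemma 5.6.** *Under the hypotheses of Theorem 4.1(i), there is a finitely supported law $\bar p$, computed from the sample, such that using $s(\cdot,t)=\nabla\log\bar p_t$ on the first block gives*
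$$\mathbb E\,W_1(Y_0,p)\lesssim n^{-\frac{\alpha+1}{2\alpha+d}}+1/R+\mathrm{Rem}.$$

**Lemma 5.7.** *For $t>0$ and $\sigma=\sigma(t)$,*
$$\mathbb E\|\nabla\log\hat p_t-\nabla\log p_t\|_{L^1(\hat p_t)}\lesssim\sigma^{-1}\min\{1,n^{-1/2}\sigma^{-d/2}\}.$$

### 5.5 Proofs of Main Theorems 1 and 2

By Jensen's inequality, $\mathbb E\mathcal M(\hat p)^a\le\mathcal M(p)^a$ for $0<a\le3$.

*Proof of Theorem 4.2.* Apply Lemma 5.4 with $\nu=\hat p$. Then $\Gamma=0$, $w=0$ and $Y_0=\hat p_\varepsilon$. Use (1) and $2\sigma(\varepsilon)\le3\sqrt\varepsilon$, and take expectations. ∎

*Proof of Theorem 4.1(i).* Let $s(\cdot,t)=\nabla\log\bar p_t$ for $t\le\tau_1$, and $s(\cdot,t)=\nabla\log\hat p_t$ for $t>\tau_1$. Apply Lemma 5.4 with $\nu=p$.

Lemma 5.6 bounds $W_1(Y_0,p)$. Lemma 5.5 gives $\Gamma\lesssim K^C\Delta t$. By (1) and (6), the last two terms in Lemma 5.4 therefore have expectation $\lesssim\mathrm{Rem}$.

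Since $p$ has all moments, [FG15, Theorem 1] gives $\mathbb EW_2^2(\hat p,p)\lesssim n^{-1/2}\log n+n^{-2/d}$. For $d\ge3$, the $3/4$ power of this is $\lesssim n^{-1/d}\le\sigma_1$. Hölder's inequality now yields
$$\mathbb EA(\hat p,p)\lesssim\frac1R\Big(1+\frac{(\mathbb EW_2^2(\hat p,p))^{3/4}}{\sigma_1}\Big)\lesssim\frac1R.\qquad∎$$

*Proof of Theorem 4.1(ii).* Lemma 5.4 with $\nu=\hat p$, together with (1), gives
$$\mathbb EW_1(\hat\nu,p)\lesssim n^{-1/d}+\frac1R+\sqrt\varepsilon+Re^{-T}+R\sum_{k=1}^{N'}\mathbb EW_1(Y_{k-1},\hat p_{\tau_{k-1}}).$$
Put $t=\tau_k$. Start the Euler steps for $s$ and for $\nabla\log\hat p_t$ at the same point. Lemma 5.5 then gives
$$W_1(Y_{k-1},\hat p_{\tau_{k-1}})\lesssim\Delta t\,\|s(\cdot,t)-\nabla\log\hat p_t\|_{L^1(\hat p_t)}+K^C\Delta t^2.$$
Add and subtract $\nabla\log p_t$ inside the norm. Since $\mathbb E\hat p_t=p_t$, the terms involving $s-\nabla\log p_t$ have total expectation $\varepsilon_{\rm score}$. The bound in Lemma 5.7 decreases in $t$, so the remaining score terms sum to at most a constant times
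$$\int_0^T\sigma^{-1}\min\{1,n^{-1/2}\sigma^{-d/2}\}\,dt\lesssim\int_0^1\min\{1,n^{-1/2}u^{-d/2}\}\,du+Tn^{-1/2}\lesssim n^{-1/d}+Tn^{-1/2}.$$
By (6), the discretization terms are absorbed in $\mathrm{Rem}$. ∎

## 6 Conclusion

The Wasserstein consistency objectives of [DCWY24] attain minimax rates with no regularity assumption on the probability flow, and the Lipschitz constraint costs an additive term of order $1/R$. The results are statistical, and we give no efficient algorithm for minimizing (4). The teacher in Theorem 4.1(i) is built from Gaussian mixtures and uses knowledge of $\alpha$; it is not a network trained by score matching. Our comparator relies on the loss comparing laws, so the proofs do not apply to the pointwise loss of [SDCS23].

## Appendix A. Proofs in Section 5.2

### A.1 Proof of Lemma 5.1

Let $b<\infty$. By (3) and compact support, $v_t$ is globally Lipschitz, uniformly for $t\in[a,b]$. Its flow $S_{a,b}$ therefore pushes $\mu_a$ to $\mu_b$. Since $\nabla v_t\preceq(\dot\sigma/\sigma)I$, any two trajectories satisfy
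$$\frac d{dt}|x_t-y_t|^2\le2\frac{\dot\sigma}\sigma|x_t-y_t|^2.$$
Integrating gives the Lipschitz constant.

As $b\to\infty$, these maps are $1/\sigma(a)$-Lipschitz, and $|S_{a,b}(0)|\le\int|x|d\mu_b+\sigma(a)^{-1}\int|x|d\mu_a$ stays bounded. So a subsequence converges locally uniformly, and its limit pushes $\mu_a$ to $\gamma$. ∎

### A.2 Proof of Lemma 5.2

By Brenier's theorem [Bre91], the $W_2$-optimal coupling of $\rho$ and $\nu$ is induced by the gradient of a convex function $\phi$. It is finite everywhere because $\rho>0$.

Let $H_\lambda$ be the gradient of the Moreau envelope $u\mapsto\inf_x\{\phi(x)+|u-x|^2/(2\lambda)\}$. It is the $1/\lambda$-Lipschitz gradient of a convex function. Moreover, $y=H_\lambda(u)$ if and only if $y\in\partial\phi(u-\lambda y)$ [BC17, Chapters 12 and 23]. Consequently,
$$H_{\lambda'}\big(u+(\lambda'-\lambda)H_\lambda(u)\big)=H_\lambda(u).$$
This gives $|H_{\lambda'}(u)-H_\lambda(u)|\le|\lambda'-\lambda||H_\lambda(u)|/\lambda'$, so $H$ is locally Lipschitz in $(\lambda,u)$. Differentiating the identity at $\lambda'=\lambda$ gives $\partial_\lambda H_\lambda=-(\nabla H_\lambda)H_\lambda$ almost everywhere.

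Set
$$F_\lambda(u)=H_\lambda((1+\kappa\lambda)u),\qquad V(u)=F_\lambda(u)-\kappa u.$$
Then $F_\lambda$ is $(\lambda^{-1}+\kappa)$-Lipschitz. Almost everywhere, $\nabla F_\lambda$ is symmetric positive semidefinite and $\partial_\lambda F_\lambda=-(1+\kappa\lambda)^{-1}(\nabla F_\lambda)V$.

Let $u$ be a point of differentiability of $\phi$. Since $F_\lambda(u)\in\partial\phi(u-\lambda V(u))$, monotonicity gives
$$\langle\nabla\phi(u)-\kappa u-V(u),\,V(u)\rangle\ge0.$$
Hence $|V(u)|\le D(u)$. In particular $u-\lambda V(u)\to u$ as $\lambda\downarrow0$, and so $F_\lambda(u)\to\nabla\phi(u)$.

Almost everywhere, reading the quotient as zero where $V=0$,
$$\operatorname{div}(|V|V)=|V|(\operatorname{tr}\nabla F_\lambda-\kappa d)+\frac{V^\top(\nabla F_\lambda-\kappa I)V}{|V|}\ge|V|\operatorname{tr}\nabla F_\lambda-2\kappa d|V|.$$
The operator norm of a positive semidefinite matrix is at most its trace. So for almost every $\lambda$,
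$$\int|\partial_\lambda F_\lambda|\,d\rho\le\int\big(\operatorname{div}(|V|V)+2\kappa d|V|\big)\,d\rho\le\int\big(D^2|\nabla\log\rho|+2\kappa dD\big)\,d\rho.$$
The last step integrates by parts. This is valid because $V$ is Lipschitz and $\rho,\nabla\rho$ have Gaussian decay.

Integrate over $\lambda\in(0,\lambda_0]$, where $\lambda_0=1/(\ell-\kappa)\le2/\ell$. The map $F=F_{\lambda_0}$ is $\ell$-Lipschitz, and $W_1(F_\sharp\rho,\nu)\le\int|F-\nabla\phi|\,d\rho$ satisfies the claimed bound. ∎

### A.3 Proof of Lemma 5.3

We may assume $\mathcal M>0$. Apply Lemma 5.2 with $\rho=\gamma$ and $\kappa=0$. By Hölder's inequality, for each $\ell>0$ there is an $\ell$-Lipschitz $F$ with
$$W_1(F_\sharp\gamma,\nu)\le\frac2\ell\mathcal M^2(\mathbb E|Z|^3)^{1/3}\le\frac{C\sqrt d\,\mathcal M^2}{\ell}.\tag{7}$$
Take $\ell=R\sigma_1$ and $g_k=F\circ S_{\tau_k,\infty}$ for $k\ge1$. These maps are $R$-Lipschitz, and every $\nu_k$ with $k\ge1$ equals $F_\sharp\gamma$. This proves the first bound in the minimum.

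For the second bound, put $b=\mathcal M+\sqrt d$. For $j\ge1$, let $u_j=2^{1-j}\mathcal M/b$ and define $t_j^*$ by $\sigma(t_j^*)=u_j$. Let $t_0^*=\infty$. We choose maps $F_j$ and write $e_j=W_1((F_j)_\sharp\mu_{t_j^*},\nu)$.

Take $F_0$ from (7) with $\ell=Ru_1$. Then $e_0\le C\sqrt d\,\mathcal Mb/R$.

For $j\ge1$, take $F_j$ from Lemma 5.2 with $\rho=\mu_{t_j^*}$, $\kappa=1$ and $\ell=R/2$. By (1) and Tweedie's formula, the following $L^q(\rho)$ bounds hold:
$$\|D\|_2\le w+bu_j,\qquad\|D\|_3\le2\mathcal M+C\sqrt d\,u_j\le C\mathcal M,\qquad\|\nabla\log\rho\|_{12}\le C\sqrt d/u_j.$$
Apply Hölder's inequality to $D^{3/2}\cdot D^{1/2}\cdot|\nabla\log\rho|$ with exponents $4/3$, $6$ and $12$:
$$\int D^2|\nabla\log\rho|\,d\rho\le C\sqrt d\,\mathcal M^{1/2}(w+bu_j)^{3/2}/u_j.$$
The term $d\|D\|_1\le d(w+bu_j)$ obeys the same bound, because $\mathcal M^{1/2}(w+bu_j)^{1/2}\ge bu_j\ge\sqrt d\,u_j$. Therefore
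$$e_j\le\frac{C\sqrt d}R\Big(2^{-j/2}\mathcal Mb+\frac{\mathcal M^{1/2}w^{3/2}}{u_j}\Big).\tag{8}$$

For $k\ge1$, let $j(k)=0$ if $\sigma_k>u_1$. Otherwise let $j(k)$ be the index $j$ with $u_j/2<\sigma_k\le u_j$. Define
$$g_k=F_{j(k)}\circ S_{\tau_k,\,t^*_{j(k)}}.$$
By Lemma 5.1, $g_k$ is $R$-Lipschitz, and $\nu_k$ depends on $k$ only through $j(k)$. Since $j(k)$ is monotone in $k$, the sum in the lemma is at most $2\sum e_j$, taken over the indices $j$ that occur. Each such $j\ge1$ has $u_j\ge\sigma_1$, so the corresponding values $1/u_j$ sum to at most $2/\sigma_1$. Summing (8) finishes the proof. ∎

## Appendix B. Proofs in Section 5.4

### B.1 A Variance Lemma

Let $\xi(x,y)$ be scalar or vector valued, and let $X\sim p$. Bound the expected absolute deviation by the standard deviation, and apply Cauchy–Schwarz with the integrable weight $(1+|x|)^{-d-1}$. This gives
$$\mathbb E\int(1+|x|)\Big|\frac1n\sum_j\xi(x,x^j)-\mathbb E\xi(x,X)\Big|dx\lesssim n^{-1/2}\Big(\mathbb E\int(1+|x|)^{d+3}|\xi(x,X)|^2dx\Big)^{1/2}.\tag{9}$$

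**Lemma B.1.** *Let $\zeta$ be a Schwartz function and $\zeta_u=u^{-d}\zeta(\cdot/u)$ for $0<u\le1$. Let $\eta$ be the image of $\hat p-p$ under $x\mapsto ax$, where $0\le a\le1$. With constants that also depend on $\zeta$,*
$$\mathbb E\|\zeta_u*\eta\|_{(1)}\lesssim n^{-1/2}u^{-d/2},\qquad\mathbb E\|\zeta_u*\eta\|_{\rm KR}\lesssim n^{-1/2}u^{1-d/2}.$$

*Proof.* The first bound is (9) with $\xi(x,y)=\zeta_u(x-ay)$. For the second, let $\tilde\zeta(x)=x\zeta(x)$, so that $\partial_u\zeta_u=-\operatorname{div}\tilde\zeta_u$. Integrating by parts against a $1$-Lipschitz function gives
$$\|\zeta_u*\eta\|_{\rm KR}\le\|\zeta_1*\eta\|_{(1)}+\int_u^1\|\tilde\zeta_y*\eta\|_{L^1}\,dy.$$
Apply the first bound to both terms and use $d\ge3$. ∎

### B.2 Proof of Lemma 5.5

Write $E_u(x)=x-uv_t(x)$ for $0\le u\le\Delta t$. On $[\varepsilon,T]$ we have $\sigma^2\ge\varepsilon/2\ge\Delta t$. Hence (2) and (3) give
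$$|v_t(x)|\le K(1+|x|),\qquad\|\nabla v_t\|_{\rm op}\le2K^2,\qquad|E_u(x)|\le|x|+2u\Lambda/\varepsilon.\tag{10}$$
So any sequence of consecutive Euler steps increases norms by at most $K$. It therefore multiplies $\|\cdot\|_{(1)}$ by at most $1+K$. By telescoping, it suffices to treat $i=1$.

The one-step error is always $\lesssim K$, which proves the claim if $4K^2\Delta t>1$. Otherwise $uv_t$ is $1/2$-Lipschitz. Then $E_u$ is a diffeomorphism with $|E_u^{-1}(y)|\le2|y|+2K$. Define
$$g(u,x)=\log\mu_{t-u}(E_u(x))+\log\det(I-u\nabla v_t(x))-\log\mu_t(x).$$
We have $g(0,x)=0$, and the continuity equation gives $\partial_ug(0,x)=0$.

To bound the second derivative, write
$$\log\mu_t(x)=-\frac d2\log(2\pi\sigma^2)-\frac{|x|^2}{2\sigma^2}+\log\int\exp\Big(\frac m{\sigma^2}\langle x,y\rangle-\frac{m^2}{2\sigma^2}|y|^2\Big)d\mu(y).$$
The last term is the log-Laplace transform of the bounded vector $(y,|y|^2)$, evaluated at $(mx/\sigma^2,-m^2/(2\sigma^2))$. The gradient and Hessian of this transform are a mean and a covariance, so both are bounded by $C\Lambda^4$. By the chain rule, the first and second derivatives of $\log\mu_t(x)$ in $(t,x)$ are $\lesssim K^C(1+|x|)^2$ on $[\varepsilon,T]$.

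The second derivative of the log-determinant is at most $16dK^4$ in absolute value. With (10), we obtain $|\partial_u^2g|\lesssim K^C(1+|x|)^4$. Thus $g=g(\Delta t,\cdot)$ satisfies
$$|g(x)|\lesssim K^C\Delta t^2(1+|x|)^4.$$

Let $E=E_{\Delta t}$. A change of variables gives
$$\|E_\sharp\mu_t-\mu_{t-\Delta t}\|_{(1)}=\int(1+|E|)\,|1-e^g|\,d\mu_t\le\int(1+|E|)\,|g|\,(1+e^g)\,d\mu_t.$$
Both $\mu_t$ and $e^g\mu_t=(E^{-1})_\sharp\mu_{t-\Delta t}$ have fifth moments $\lesssim K^5$. So the right side is $\lesssim K^C\Delta t^2$. ∎

### B.3 Proof of Lemma 5.6

Let $h=n^{-1/(2\alpha+d)}$ and $r=h^{\alpha+1}=n^{-1/2}h^{1-d/2}$.

**Step 1: a kernel estimator.** Fix a real Schwartz function $\zeta$ whose Fourier transform equals $1$ near the origin. It has integral one, and all its moments of positive order vanish. Set $p^\circ=\zeta_h*\hat p$.

For a $1$-Lipschitz $\psi$, let $\Psi(y)=\int\psi(x+y)p(x)\,dx$. Then $\nabla\Psi(y)=\int\nabla\psi(x)p(x-y)\,dx$. By Assumption 4.2, $\nabla^{l+1}\Psi$ is $(\alpha-l)$-Hölder with constant $\lesssim1$. Taylor's formula gives
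$$\Big|\int\psi\,d(\zeta_h*p-p)\Big|=\Big|\int\zeta_h\Psi-\Psi(0)\Big|\lesssim h^{\alpha+1}.$$
Together with Lemma B.1, this shows $\mathbb E\|p^\circ-p\|_{\rm KR}\lesssim r$.

**Step 2: definition of $\bar p$.** For a law $q$ on the ball of radius $\log n$, let
$$\mathcal J(q)=\|q-p^\circ\|_{\rm KR}+\sigma_1\Lambda\,\|q_{\tau_1}-\hat p_{\tau_1}\|_{L^1}.$$
This functional is continuous in $W_1$. Fix a dense sequence of finitely supported laws on the ball, and let $\tilde p$ be its first element with $\mathcal J(\tilde p)\le\inf\mathcal J+1/n$.

Compare with the law $p'$ of $X\mathbf 1\{|X|\le\log n\}$, which satisfies $\|p'-p\|_{(1)}\lesssim n^{-2}$. Step 1, Lemma B.1 with the Gaussian kernel, and (6) give
$$\mathbb E\mathcal J(\tilde p)\lesssim r+n^{-1/2}\sigma_1^{1-d/2}\log n+1/n\lesssim r.\tag{11}$$
The last step uses $\sigma_1\ge h\log^2n$ and $d\ge3$.

Set
$$\theta=1/\min\{R,n\},\qquad\bar p=(1-\theta)\tilde p+\theta\hat p.$$
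This law is supported in the ball of radius $\Lambda$, and $\mathbb EW_1(\bar p,p)\lesssim r+\theta$. By (1), (11) and Lemma B.1, the difference $\eta=\hat p_{\tau_1}-\bar p_{\tau_1}$ satisfies
$$\mathbb E\|\eta\|_{\rm KR}\lesssim r+\theta,\qquad\mathbb E\big[\sigma_1\Lambda\|\eta\|_{L^1}\big]\lesssim r.\tag{12}$$
Also $|\eta|\le\bar p_{\tau_1}/\theta$ pointwise, since $\bar p\ge\theta\hat p$.

**Step 3: the first block.** Let $G$ be the composition of the Euler steps of the first block, so that $Y_0=G_\sharp\hat p_{\tau_1}$. For a $1$-Lipschitz $\psi$, write $\psi\circ G=\psi+(\psi\circ G-\psi)$. This gives
$$W_1(Y_0,G_\sharp\bar p_{\tau_1})\le\|\eta\|_{\rm KR}+2\sigma_1\Lambda\|\eta\|_{L^1}+\frac1\theta\int\big(|G(x)-x|-2\sigma_1\Lambda\big)_+d\bar p_{\tau_1}.\tag{13}$$

Let $v_t$ be the velocity (2) for $\bar p$. Put $t_i=\varepsilon+i\Delta t$ and $a(t)=\Lambda(m(t)+\dot\sigma(t))$. Both $m$ and $\dot\sigma$ decrease, so
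$$\sum_{i=1}^M\Delta t\,a(t_i)\le\Lambda\big(1-m(\tau_1)+\sigma_1\big)\le2\sigma_1\Lambda.$$
Let $q_i$ be the law of the Euler iterate at time $t_i$, started from $\bar p_{\tau_1}$. The integral in (13) is then at most
$$\sum_{i=1}^M\Delta t\int\big(|v_{t_i}|-a(t_i)\big)_+dq_i.$$
By (2) and Jensen's inequality,
$$\int(|v_t|-a(t))_+\,d\bar p_t\le\dot\sigma(t)\,\mathbb E(|Z|-\log n)_+\lesssim\dot\sigma(t)\,n^{-2}.$$
By (10) and Lemma 5.5, replacing $\bar p_{t_i}$ with $q_i$ changes this integral by $\lesssim K^C\Delta t$. Hence the last term of (13) is
$$\lesssim\theta^{-1}(n^{-2}+K^C\Delta t)\le n^{-1}+RK^C\Delta t.$$

Finally, Lemma 5.5 and (1) give
$$W_1(G_\sharp\bar p_{\tau_1},p)\le W_1(G_\sharp\bar p_{\tau_1},\bar p_\varepsilon)+W_1(\bar p_\varepsilon,p_\varepsilon)+W_1(p_\varepsilon,p)\lesssim K^C\Delta t+W_1(\bar p,p)+\sqrt\varepsilon.$$
Add this to (13) and take expectations, using (6), (12) and $\theta\le1/R+1/n$. ∎

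### B.4 Proof of Lemma 5.7

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and define
$$\xi(x,y)=\nabla\varphi_\sigma(x-my)-\varphi_\sigma(x-my)\nabla\log p_t(x).$$
Then $\mathbb E\xi(x,X)=0$, and the norm in the lemma equals $\int|n^{-1}\sum_j\xi(x,x^j)|\,dx$. With $U=(Z-\mathbb E[Z\mid X_t])/\sigma$, Tweedie's formula gives
$$\mathbb E\int|\xi(x,X)|\,dx=\mathbb E|U|\le\sqrt d/\sigma,$$
$$\mathbb E\int(1+|x|)^{d+3}|\xi(x,X)|^2dx\le\sigma^{-d}\,\mathbb E\big[(1+|X_t|)^{d+3}|U|^2\big]\lesssim\sigma^{-d-2}.$$
The first estimate gives one bound in the minimum. The second, with (9), gives the other. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 An Isoperimetric Lemma

**Lemma C.1.** *Let $\mu$ give mass $1/J$ to each of $J\ge2$ closed sets $S_i$ at mutual distance at least $1/2$. Every $\ell$-Lipschitz map $F$ satisfies $W_1(F_\sharp\gamma,\mu)\ge c\min\{1,\sqrt{\log J}/\ell\}$.*

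*Proof.* Let $w=W_1(F_\sharp\gamma,\mu)$. We may assume $w\le1/64$. The sets $A_i=\{z:\operatorname{dist}(F(z),S_i)\le1/8\}$ are disjoint; put $a_i=\gamma(A_i)$.

Markov's inequality under an optimal coupling gives $\sum_i\min\{a_i,1/J\}\ge7/8$. Hence $\sum_i|a_i-1/J|\le1/4$, and at least half of the indices have $1/(2J)\le a_i\le3/(2J)$.

Let $u=\min\{1,1/(9\ell)\}$, and let $A_i^u$ be the $u$-neighborhood of $A_i$. These neighborhoods are disjoint. On $A_i^u\setminus A_i$, the point $F(z)$ is at distance more than $1/8$ from the support of $\mu$. So
$$w\ge\frac18\sum_i\gamma(A_i^u\setminus A_i).$$

Gaussian isoperimetry [Bor75] states that $\gamma(A_i^u)\ge\Phi(\Phi^{-1}(a_i)+u)$, where $\Phi$ is the standard normal distribution function. For $0<a_i\le3/4$ and $u\le1$, it implies
$$\gamma(A_i^u\setminus A_i)\ge e^{-2}u\,\Phi'(\Phi^{-1}(a_i))\ge c\,u\,a_i\sqrt{\log(1/a_i)}.$$
Summing over the indices found above gives $w\ge cu\sqrt{\log J}$. ∎

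### C.2 Proof of Part (i)

The bound $1/R$ is Lemma C.1 applied to two separated smooth bumps.

For the statistical term we use the usual perturbation argument, as in [NB22]. Take $h\asymp n^{-1/(2\alpha+d)}$ with $1/h$ an integer. Take a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$. Let $\psi_i=\psi((\cdot-z_i)/h)$ be its copies on the $h^{-d}$ subcubes of $[0,1]^d$. For a small constant $c_0$, the densities
$$p_\omega=\gamma+c_0h^\alpha\sum_i\omega_i\psi_i,\qquad\omega_i\in\{\pm1\},$$
satisfy Assumptions 4.1 and 4.2.

Every signed sum $h\sum_i\pm\psi_i$ has Lipschitz constant $\lesssim1$. So every law $q$ satisfies
$$W_1(q,p_\omega)\gtrsim h\sum_i\Big|\int\psi_i\,d(q-p_\omega)\Big|.$$
Flipping $\omega_i$ changes $\int\psi_i\,dp_\omega$ by order $h^{\alpha+d}$. The Kullback–Leibler divergence between the two sample laws is $\lesssim c_0^2nh^{2\alpha+d}\lesssim c_0^2$. Assouad's lemma [Tsy09] gives risk $\gtrsim h\cdot h^{-d}\cdot h^{\alpha+d}=h^{\alpha+1}$.

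For $\alpha=2$ and small $c_0$, we can write $p_\omega=(1+g)\gamma$ with $|g|,|\nabla g|,\|\nabla^2g\|_{\rm op}\le1/2$. By reversibility, $(p_\omega)_t=(1+g_t)\gamma$, where $g_t(x)=\mathbb Eg(mx+\sigma Z)$ obeys the same bounds. The score $-x+\nabla\log(1+g_t)$ is therefore $3$-Lipschitz. ∎

### C.3 Proof of Part (ii)

By a volume argument, the unit ball contains at least $u^{-d}$ points at mutual distance at least $u$. Taking $u=1/2$ in Lemma C.1 gives the bound $c\min\{1,\sqrt d/R\}$.

Next take $u=(4n)^{-1/d}$ and split $4n$ such points into $2n$ pairs. Choose one point from each pair independently and uniformly, and let $p$ be uniform on the chosen points. The sample misses at least $n$ pairs. Two independent draws from the posterior therefore differ in at least $n/2$ pairs on average, so their expected $W_1$ distance is at least $u/4$. By the triangle inequality, the Bayes risk is at least $u/8\ge n^{-1/d}/32$. ∎

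### C.4 Proof of Part (iii)

We construct a target with exponentially many separated atoms that is almost Gaussian at noise level $5/\sqrt d$.

**Step 1: the target.** Set $J=\lceil e^{d/40}\rceil$, $a^2=1/(4d)$, $u=5/\sqrt d$ and $\delta=e^{-d/200}$. Let $p$ be uniform on $J$ independent draws from $\mathcal N(0,a^2I)$.

Both $\mathbb P(\chi_d^2<d/2)$ and $\mathbb P(\chi^2_d>4d)$ are at most $e^{-d/16}$. So with probability at least $1-J^2e^{-d/16}$, which tends to one, the atoms lie in the unit ball and are $1/2$-separated.

Independence of the atoms and a Gaussian integral give
$$\mathbb E\,\chi^2\Big(p*\mathcal N(0,u^2I)\,\Big\|\,\mathcal N(0,(a^2+u^2)I)\Big)=\frac{(1+a^2/u^2)^d-1}J\le e^{-3d/200}.$$
Fix a separated realization in the unit ball for which this divergence is at most $2e^{-3d/200}$. Talagrand's inequality [Tal96] states that $W_2^2(q,\mathcal N(0,b^2I))\le2b^2\,\mathrm{KL}(q\,\|\,\mathcal N(0,b^2I))$. Since $\mathrm{KL}\le\chi^2$, the two laws in the display are within $\delta/2$ in $W_1$ for large $d$.

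Next, $\mathbb EW_1(\hat p,p)\le\sqrt{J/n}\le\delta/4$. So $W_1(\hat p,p)\le\delta/2$ with probability at least $1/2$, and we work on this event. For $j\ge k$ we have $\sigma_j/m(\tau_j)\ge u$. Neither convolution nor multiplication by $m\le1$ increases $W_1$. Hence
$$W_1\big(\hat p_{\tau_j},\mathcal N(0,b_j^2I)\big)\le\delta\quad(j\ge k),\qquad b_j^2=m(\tau_j)^2a^2+\sigma_j^2.\tag{14}$$
The numbers $b_j$ increase with $j$, and $b_k\le2\sigma_k$.

**Step 2: a minimizer keeps its error from level $k$.** Let $\nu^*=(\hat f_k)_\sharp\mathcal N(0,b_k^2I)$. For $j>k$, replace $\hat f_j$ by the $R$-Lipschitz map $x\mapsto\hat f_k(b_kx/b_j)$. This leaves the first $k$ terms of the loss unchanged.

By (14), the output laws of the modified model at all levels $j\ge k$ are within $R\delta$ of $\nu^*$. Its remaining loss terms therefore sum to at most $2N'R\delta$. By minimality, the same is true of $\hat f$. Also $W_1(\hat p_T,\gamma)\le\delta$, by (1) and $T\ge d$. Thus
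$$W_1(\hat\nu,\nu^*)\le(2N'+2)R\delta\le4e^{-d/400}/R.$$

The law $\nu^*$ is a $2R\sigma_k$-Lipschitz image of $\gamma$. So Lemma C.1 gives
$$W_1(\nu^*,p)\ge c\min\Big\{1,\frac{\sqrt d}{R\sigma_k}\Big\}\ge\frac cR.$$
For large $d$, the distance $W_1(\hat\nu,\nu^*)$ is at most $c/(2R)$, and the triangle inequality completes the proof. ∎
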